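# Tight error rates for k-median and k-means after two-step tensor denoising

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Consider the degree-corrected tensor block model

$$\mathcal A=\mathcal X+\mathcal E,\qquad \mathcal X=\mathcal S\times_1\Theta\boldsymbol M\times_2\cdots\times_K\Theta\boldsymbol M,$$

on $p$ nodes, with fixed order $K\ge3$ and a fixed number $r\ge2$ of clusters $V_a=\{j:z_j=a\}$. Here $\boldsymbol M$ is the membership matrix and $\Theta=\mathrm{diag}(\theta_j)$ with $\theta_j>0$. The entries of $\mathcal E$ are independent, with mean 0, variance 1 and bounded sub-Gaussian norm.

Hu's note [1] denoises $\mathcal A$ and clusters the result by weighted k-median or k-means. It obtains the same bound for both, and favors k-median because its analysis of k-means needs a bounded $\theta_{\max}$. We show that k-means needs no such condition and satisfies a better bound. For Gaussian noise and $r\ge5$, one example shows that the note's k-median bound and the new k-means bound are both tight.

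**Parameters.** Write $A_{(k)},X_{(k)},E_{(k)}$ for the mode-$k$ unfoldings. An omitted mode index means $k=1$. Rows such as $X_j$ are treated as vectors, and $\|\cdot\|$ is the Euclidean or operator norm. For the rows $S_a$ of the unfolded core, let

$$\alpha=\min_a\|S_a\|,\qquad \Delta_{\min}=\min_{a\ne b}\left\|\frac{S_a}{\|S_a\|}-\frac{S_b}{\|S_b\|}\right\|.$$

Fix $\beta\ge1$ and $0\le\delta<1$. In the class $\mathcal P(L)$, every cluster has size in $[p/(\beta r),\beta p/r]$ and average $\theta$ in $[1-\delta,1+\delta]$, and

$$\alpha\Delta_{\min}\ge Lp^{-K/4}.$$

Nothing is assumed about $\theta_{\max}$, $\theta_{\min}$ or singular values. We use the abbreviations

$$n=p^{K-1},\qquad h=p^{(K-2)/4},\qquad \eta=p^{K/4}=h\sqrt p,\qquad g=Lh.$$

**Estimator.** The note does not spell out its two-step estimator. We take that of Han, Luo, Wang and Zhang [2], whose error bound is Lemma 1 of the note. Let $\tilde P_k$ project onto the top $r$ left singular vectors of $A_{(k)}$, and put $\tilde Q_k=\bigotimes_{l\ne k}\tilde P_l$. Define $\hat P_k$ and $\hat Q_k$ in the same way from the matrices $A_{(k)}\tilde Q_k$. Ties between singular values are broken uniformly at random. Set

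$$\hat X=\hat PA\hat Q,\qquad \tilde X=\hat PA\tilde Q.$$

The two-step estimate is $\hat X$. The matrix $\tilde X$ serves for comparison.

**Clustering.** For $q\in[1,2]$ and $x\in\mathbb R^n$, let $|x|=n^{1/2-1/q}\|x\|_q$ and $x^s=x/|x|$, with $0^s$ a fixed vector of norm one. The scale factor does not affect the clustering, and it gives $n^{-1/2}\|x\|_1\le|x|\le\|x\|$. The objective is

$$\sum_{j=1}^p|\hat X_j|^q\,|\hat X_j^s-x_{z'_j}|^q. \tag{1}$$

This is k-median for $q=1$ and k-means for $q=2$. A *$q$-solution* is a pair $(\hat z,\hat x)$ that is within a fixed factor $M$ of the minimum and assigns each row to a nearest center.

A 2-solution is *centered* if its centers are the $\|\hat X_j\|^2$-weighted means of the clusters of some 2-solution, possibly itself. This covers exact minimizers, and the output of one or more Lloyd steps started from any 2-solution.

The loss is

$$\ell=\frac1p\min_{\pi}\sum_{j:\hat z_j\ne\pi(z_j)}\theta_j ,$$

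and $\mathcal I$ is the set of misclassified nodes under the best permutation $\pi$. In this notation the bound of [1] reads $\ell\lesssim1/L$.

**Results.** Positive constants $c,C,L_0,p_0$ depend only on $K,r,\beta,\delta,M,q$, the sub-Gaussian norm and the constant $\Gamma$ below. All statements assume $L\ge L_0$ and $p\ge p_0$. Define

$$\epsilon_q=\frac1L\quad(1\le q<2),\qquad \epsilon_2=\frac1{L^2}+\frac1{Lh},\qquad \epsilon_*=\frac1{Lh}.$$

**Theorem 1** (Upper bounds). *There is an event $\Omega$ of probability at least $1-Ce^{-p}$ on which, for every parameter in $\mathcal P(L)$, every $q$-solution satisfies*

$$\frac1p\sum_{j\in\mathcal I}\theta_j^2\le C\epsilon_q^2,\qquad \ell\le C\epsilon_q .$$

*For Gaussian noise, every node satisfies*

$$\mathbb P(\Omega,\ j\in\mathcal I)\le2\exp(-c\theta_j^2/\epsilon_q^2).$$

*If $\tilde X$ is clustered instead of $\hat X$, the same bounds hold with $\epsilon_*$ in place of $\epsilon_q$.*

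**Theorem 2** (Matching example). *Let the noise be Gaussian and $r\ge5$. Let the clusters have size $p/r$ and share the same list of degree parameters, with mean 1 and mean square at most $\Gamma$. There is a symmetric core with $Lp^{-K/4}\le\alpha\Delta_{\min}\le3Lp^{-K/4}$ for which every $q$-solution, centered if $q=2$, satisfies*

$$\mathbb P(j\in\mathcal I)\ge c\exp(-C\theta_j^2/\epsilon_q^2)\qquad\text{for all } j\in V_3 \text{ with }\theta_j\le c\epsilon_q\sqrt p .$$

In both corollaries the noise is Gaussian, $r\ge5$ divides $p$, and k-means solutions are centered.

**Corollary 1** (Weighted loss). *For $L\le e^{p/2}$, every rule that returns a $q$-solution has $\sup_{\mathcal P(L)}\mathbb E\ell\asymp\epsilon_q$. The minimax risk over all estimators has order $\epsilon_*$.*

**Corollary 2** (No degree correction). *Restrict $\mathcal P(L)$ to $\theta\equiv1$. Let $m=2$ for k-median and $m=4$ for k-means.*

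*(a) For $L\le cp^{1/4}$, the worst-case expected fraction of misclassified nodes lies between $e^{-CL^m}$ and $e^{-cL^m}$.*

*(b) If $L^m\ge C\log p$, recovery is exact with probability $1-o(1)$. If $L^m\le c\log p$, exact recovery fails with probability $1-o(1)$ in the example.*

*Both parts also hold, with $m=4$, for ordinary k-means (no weights or normalization) when the signal condition is replaced by $\min_{a\ne b}\|S_a-S_b\|\ge Lp^{-K/4}$.*

**Earlier work.** Weighted k-median comes from Gao, Ma, Zhang and Zhou [3]. Ordinary k-means on $\hat X$ is the high-order spectral clustering of [2], where the misclassified fraction is bounded by $O(L^{-2})$. Hu and Wang [4] prove that rate for weighted k-means when $\theta$ is bounded below and balanced across clusters. Both papers reach exact recovery through a separate refinement stage. For $K=3$, Zhou and Chen [5] obtain exact recovery at $L\gtrsim\log p$ with a different, thresholded subspace estimator, and they allow unequal variances. The row-wise bounds of Agterberg and Zhang [6] need a lower bound on the singular values.

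For Gaussian mixtures whose dimension is at most of the order of the sample size, Löffler, Zhang and Zhou [7] show that spectral clustering has the optimal exponential rate without any gap condition. Corollary 2 shows that the tensor analogue fails for the algorithm of [2]. At any fixed $L\ge L_0$ its expected error can stay bounded away from zero, although clustering $\tilde X$ is exact with high probability. I know of no earlier lower bound of this kind.

**Lemmas.** We often use Lemma 3 of [1], which holds for every norm:

$$\max(|x|,|y|)\,|x^s-y^s|\le2|x-y|. \tag{2}$$

Write the $a$-th column of $\Theta\boldsymbol M$ as $w_ae_a$ with $\|e_a\|=1$. By Cauchy–Schwarz, $w_a\ge c\sqrt p$. Let $P$ project onto the span of the $e_a$, and put $P^\perp=I-P$ and $N=P^\perp\hat X$. For $j\in V_a$,

$$X_j=\theta_j\mu_a,\qquad \hat X_j=\theta_j\hat\mu_a+N_j,\qquad \sum_{i\in V_a}\theta_iN_i=0,$$

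where $\mu_a=X^Te_a/w_a$ and $\hat\mu_a=\hat X^Te_a/w_a$. Put $\nu_a=\hat\mu_a^s$ and $d_{ab}=|\mu_a^s-\mu_b^s|$.

The event $\Omega$ is

$$\sup_{\|x_1\|=\dots=\|x_K\|=1}\langle\mathcal E,x_1\otimes\dots\otimes x_K\rangle\le C\sqrt p,\qquad \max_k\|E_{(k)}E_{(k)}^T-nI\|\le C\eta^2 .$$

It has probability at least $1-Ce^{-p}$, by [8] and [9, Theorem 4.6.1]. The following four lemmas are proved in Section 4.

**Lemma 1** (Gap-free bounds). *On $\Omega$:*

*(a) $\|(I-\tilde P_k)X_{(k)}\|_F$, $\|\tilde X-X\|_F$ and $\|\hat X-X\|_F$ are at most $C\eta$. In particular $\|N\|_F\le C\eta$.*

*(b) $\|P^\perp\tilde X\|_F\le C\sqrt p$.*

*(c) $\|NX^T\xi\|\le C\eta^2\|\xi\|+C\sqrt p\,\|X^T\xi\|$ for all $\xi\in\mathbb R^p$.*

Part (a) is the bound of [2]. Part (c) is the source of the gain for k-means.

**Lemma 2** (Centers, without a bound on $\theta_{\max}$). *For $a\ne b$ we have $|\mu_a|d_{ab}\ge cg$. On $\Omega$, any $q$-solution can be relabeled so that the best permutation is the identity and*

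$$|\hat x_a-\mu_a^s|+|\nu_a-\mu_a^s|\le Cd_{ab}/L\qquad(a\ne b).$$

*If $j\in V_a$ receives the label $b\ne a$, then $|\hat X_j^s-\nu_a|\ge d_{ab}/4$ and $\theta_jg\le C\|N_j\|$. The same holds with $\tilde X$ in place of $\hat X$ throughout.*

Let $O$ be orthogonal with $OP=P$, and replace $\mathcal E$ by $\mathcal E\times_1O$. With the tie-breaking coupled accordingly, this conjugates $\tilde P_1$ and $\hat P_1$ and fixes the other projectors. It therefore multiplies $\hat X,\tilde X,N$ on the left by $O$, and it fixes $\hat\mu_a$ and $\Omega$. Call an event *invariant* if every such $O$ fixes it. Call a vector or matrix *equivariant* if its columns lie in the range of $P^\perp$ and it is multiplied by $O$.

**Lemma 3** (Rows of equivariant matrices). *Let the noise be Gaussian, the event $\Omega'$ invariant, and the matrix $H$ and vector $\zeta$ equivariant. Suppose that $\|H\|_F\le\sigma_H\sqrt p$ on $\Omega'$.*

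*(a) For $x>0$, $\ \mathbb P(\Omega',\ \|H_j\|\ge x\sigma_H)\le2e^{-x^2/8}$.*

*(b) If also $\|\zeta\|\ge\sigma_\zeta\sqrt p$ on $\Omega'$, $P_{jj}\le1/2$ and $1\le x\le\sqrt p/8$, then*

$$\mathbb P(\Omega',\ \zeta_j\ge x\sigma_\zeta/2,\ \|H_j\|\le4x\sigma_H)\ge c\,\mathbb P(\Omega')\,e^{-4x^2}.$$

This use of rotation invariance follows [7, Lemma 4.4].

**The example.** In the setting of Theorem 2, all $w_a$ equal a common $w\asymp\sqrt p$. Take the orthonormal vectors

$$b_1=\frac{e_1-e_2}{\sqrt2},\quad b_2=\frac{e_3-e_4}{\sqrt2},\quad v=b_{r-1}=\frac{e_1+e_2}{\sqrt2},\quad u=b_r=\frac{e_3+e_4}{\sqrt2},$$

and $b_i=e_{i+2}$ for $3\le i\le r-2$. A monomial in square brackets denotes the sum of the tensor products of its factors over all distinct orderings. For a large constant $\kappa$, define

$$\mathcal X=\Lambda\sum_{i\le r-2}[b_i^K]+\lambda[v\,b_1b_3^{K-2}]+\tau[u\,b_2b_3^{K-2}]+\lambda[u\,v^{K-1}], \tag{3}$$

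$$\Lambda=2Lw^Kp^{-K/4}\asymp L\eta,\qquad \lambda=\frac{\eta}{2\sqrt K},\qquad \tau=\kappa\sqrt p .$$

We choose $\kappa$ first, and then $L_0\ge\kappa$ and $p_0$ large in terms of $\kappa$. In particular $\tau\le\lambda\le\Lambda$.

The first step of the estimator finds $b_1,\dots,b_{r-2}$ but misses $v$. The second step finds $v$ accurately. It sees $u$ only through the weak $\tau$-term, so it estimates $u$ with a constant error. The final projection uncovers the last term of (3), which multiplies that error by $\lambda$.

The slices of (3) are

$$\begin{aligned}
X^Tb_1&=\Lambda[b_1^{K-1}]+\lambda[vb_3^{K-2}],&X^Tv&=\lambda[b_1b_3^{K-2}]+\lambda[uv^{K-2}],\\
X^Tb_2&=\Lambda[b_2^{K-1}]+\tau[ub_3^{K-2}],&X^Tu&=\tau[b_2b_3^{K-2}]+\lambda[v^{K-1}],
\end{aligned}$$

$$X^Tb_3=\Lambda[b_3^{K-1}]+\lambda[vb_1b_3^{K-3}]+\tau[ub_2b_3^{K-3}],$$

and $X^Tb_i=\Lambda[b_i^{K-1}]$ for $4\le i\le r-2$. No monomial occurs twice, so the slices are orthogonal.

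Let $F$ have the orthonormal columns

$$f_i=[b_i^{K-1}]\ \ (i\le r-2),\qquad f_{r-1}=\frac{[b_1b_3^{K-2}]}{\sqrt{K-1}},\qquad f_r=\frac{[b_2b_3^{K-2}]}{\sqrt{K-1}} .$$

Put $B=(b_1,\dots,b_r)$ and $D=\mathrm{diag}(\Lambda,\dots,\Lambda,\lambda\sqrt{K-1},\tau\sqrt{K-1})$. Then $X=BDW^T$, where the columns of $W$ are

$$W^i=f_i+O(1/L)\ \ (i\le r-2),\qquad W^{r-1}=f_{r-1}+\frac{[uv^{K-2}]}{\sqrt{K-1}},\qquad W^r=f_r+\gamma\phi .$$

Here $\phi=[v^{K-1}]$ and $\gamma=\lambda/(\tau\sqrt{K-1})\asymp h/\kappa$. Error terms for vectors and matrices are measured in the Frobenius norm.

The slices also give

$$X^Te_1,\,X^Te_2=\tfrac{\Lambda}{\sqrt2}\big(\pm f_1+O(1/L)\big),\qquad X^Te_3,\,X^Te_4=\tfrac{\Lambda}{\sqrt2}\big(\pm f_2+O(1/L)\big), \tag{4}$$

and $X^Te_a=\Lambda(f_{a-2}+O(1/L))$ for $a\ge5$. Up to a common isometry, $S_a=w^{-K}X^Te_a$. Hence $\alpha\Delta_{\min}$ and $\min_{a\ne b}\|S_a-S_b\|$ both equal $(2+O(1/L))Lp^{-K/4}$, as required. Also $\|\mu_a\|\asymp g$ for every $a$.

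**Lemma 4** (Noise amplification). *In the example there is an invariant event $\Omega_1\subset\Omega$, of probability $1-o(1)$ uniformly in $L$, on which the following hold with $C$ independent of $\kappa$:*

*(a) $\|Ny\|\ge\frac12\sqrt p\,\|W^Ty\|-C\sqrt p\,\|y\|/\kappa$ for all $y\in\mathbb R^n$.*

*(b) $\|N(I-\phi\phi^T)\|_F\le C\sqrt p$.*

*(c) $\|\hat X-X\|_F\le C\lambda/\kappa$.*

The theorems reduce to two tasks.

1. For Theorem 1, find an equivariant $H$ such that, on $\Omega$,
$$j\in\mathcal I\ \Rightarrow\ \theta_jg\le C\|H_j\|,\qquad \|H\|_F\le C\sqrt p\,g\epsilon_q. \tag{5}$$
Summing squares gives the first bound, and Cauchy–Schwarz gives the second. Lemma 3(a) gives the third.

2. For Theorem 2, find equivariant $\zeta,H$ and a constant $C_1$ such that, on $\Omega_1$ and for $j\in V_3$,
$$\zeta_j>C_1(\theta_jg+\|H_j\|)\ \Rightarrow\ j\in\mathcal I,\qquad \sigma_\zeta\ge cg\epsilon_q,\qquad 16C_1\sigma_H\le\sigma_\zeta, \tag{6}$$
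with $\sigma_\zeta,\sigma_H$ as in Lemma 3. Then take $x=1+4C_1\theta_jg/\sigma_\zeta\le1+C\theta_j/\epsilon_q$. The assumption $\theta_j\le c\epsilon_q\sqrt p$ gives $x\le\sqrt p/8$ and $P_{jj}=\theta_j^2/w^2\le1/2$. On the event in Lemma 3(b) we have $C_1(\theta_jg+\|H_j\|)<x\sigma_\zeta/2\le\zeta_j$, and the theorem follows.

## 2 k-median

This section treats every $q\in[1,2)$.

1. **Upper bound.** Since $\sqrt p\,g\epsilon_q=\eta$, Lemmas 1(a) and 2 give (5) with $H=N$.

   If $\tilde X$ is clustered instead, take $H=P^\perp\tilde X$. Since $g\epsilon_*=1$, Lemmas 1(b) and 2 give (5) with $\epsilon_*$. This argument also applies when $q=2$.

2. **The direction $\phi$ is closer to center 1 than to center 3.** In the example, $\|v\|_1=\sqrt2\,p/(rw)\ge c\sqrt p$. Thus $|\phi|=|f_1|=|f_2|\ge c$. By (2), (4) and Lemma 2,
$$|\hat x_1-f_1^s|+|\hat x_3-f_2^s|\le C/L .$$
The entries of $\phi$ and $f_1$ have the same absolute values. Their signs differ on half of the $2^{K-1}$ blocks in their support, and these blocks have equal $\ell_q$ norms. The supports of $\phi$ and $f_2$ are disjoint. Hence
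$$|\phi^s-f_1^s|=2^{1-1/q}<2^{1/q}=|\phi^s-f_2^s| .$$
This is where $q<2$ is used. It follows that no normalized row within a small constant distance of $\phi^s$ receives the label 3.

3. **Lower bound.** Put $\zeta=N\phi$ and $H=N(I-\phi\phi^T)$. For $j\in V_3$ we have $\hat X_j=\zeta_j\phi+H_j+\theta_j\hat\mu_3$. If $\zeta_j>0$, then (2) gives
$$|\hat X_j^s-\phi^s|\le C(\theta_jg+\|H_j\|)/\zeta_j .$$
With step 2, this proves the implication in (6). Since $\|W^T\phi\|\ge\gamma$, Lemma 4 allows $\sigma_\zeta=ch=cg\epsilon_q$ and $\sigma_H=C$. As $h\to\infty$, all of (6) holds. ∎

## 3 k-means

Now $q=2$, so $|\cdot|=\|\cdot\|$.

1. **A sharper necessary condition for an error.** Suppose that $j\in V_a$ receives the label $b\ne a$. Put $d=d_{ab}$ and $t=\|\hat X_j^s-\nu_a\|$. By Lemma 2, $t\ge d/4$ and $\|\hat X_j^s-\nu_b\|\le t+Cd/L$. Squaring and using (2),
$$2\langle\hat X_j,\nu_a-\nu_b\rangle=\|\hat X_j\|\big(\|\hat X_j^s-\nu_b\|^2-t^2\big)\le\frac{Cd}{L}\|\hat X_j\|\,t\le\frac{Cd}{L}\|N_j\| .$$
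The left side equals $\theta_j\|\hat\mu_a\|\|\nu_a-\nu_b\|^2+2\langle N_j,\nu_a-\nu_b\rangle$. Let $y_{ab}=(\mu_a^s-\mu_b^s)/d$, a deterministic unit vector. By Lemma 2, $\nu_a-\nu_b=d\,(y_{ab}+O(1/L))$, and its proof gives $\|\hat\mu_a\|d\ge cg$. Therefore
$$\theta_jg\le C\big(|\langle N_j,y_{ab}\rangle|+\|N_j\|/L\big). \tag{7}$$

2. **Upper bound.** We have $y_{ab}=X^T\xi$ with
$$\xi=\frac1d\left(\frac{e_a}{w_a\|\mu_a\|}-\frac{e_b}{w_b\|\mu_b\|}\right),\qquad \|\xi\|\le\frac{C}{\sqrt p\,g}.$$
Lemma 1(c) gives $\|Ny_{ab}\|\le C\sqrt p\,(h/L+1)=C\sqrt p\,g\epsilon_2$. Also $\|N\|_F/L\le C\sqrt p\,h/L$. Let $H$ consist of the columns of $N/L$ and all the columns $Ny_{ab}$. Then (7) gives (5), which completes Theorem 1.

3. **The centers in the example.** Let $\hat V_a$ be the clusters of any 2-solution, and let $\bar x_a$ be their weighted means. Then
$$\bar x_a-\nu_a=\frac{\sum_{j\in\hat V_a}T_j}{\sum_{j\in\hat V_a}\|\hat X_j\|^2},\qquad T_j=\|\hat X_j\|^2(\hat X_j^s-\nu_a).$$
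Take $j\in V_a$. The component of $T_j$ along $\nu_a$ is $-\frac12\|\hat X_j\|^2\|\hat X_j^s-\nu_a\|^2$, which is $O(\|N_j\|^2)$ by (2). The orthogonal component is
$$\|\hat X_j\|(I-\nu_a\nu_a^T)N_j=\theta_j\|\hat\mu_a\|(I-\nu_a\nu_a^T)N_j+O(\|N_j\|^2).$$
The leading terms sum to zero over $V_a$.

   A misclassified node has $\|\hat X_j\|\le C\theta_jg+\|N_j\|\le C\|N_j\|$. So replacing $V_a$ by $\hat V_a$ changes both sums by $O(\|N\|_F^2)=O(ph^2)$. Finally, $\sum_{j\in V_a}\|\hat X_j\|^2\ge w^2\|\hat\mu_a\|^2\ge cpg^2$. Thus every centered solution satisfies
$$\|\hat x_a-\nu_a\|\le C/L^2. \tag{8}$$

4. **Lower bound.** Put $y=\nu_1-\nu_3$, $\zeta=Ny$ and $H=N/L^2$. For $j\in V_3$, (8) gives
$$\|\hat X_j\|\big(\|\hat X_j^s-\hat x_3\|^2-\|\hat X_j^s-\hat x_1\|^2\big)\ge2\langle\hat X_j,y\rangle-\frac{C\|\hat X_j\|}{L^2}\ge2\zeta_j-C(\theta_jg+\|H_j\|).$$
This proves the implication in (6).

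   It remains to bound $\|\zeta\|$ from below. By Lemma 4(c), (2) and (4),
$$y=t_1X^Te_1-t_3X^Te_3+O\!\left(\frac{\lambda}{\kappa\Lambda}\right),\qquad t_1,t_3=\big(1+O(1/L)\big)\frac{\sqrt2}{\Lambda}, \tag{9}$$
with implied constants independent of $\kappa$. In particular $y=f_1-f_2+O(1/L)$, so $|\langle y,W^2\rangle|\ge1/2$.

   The column $W^r$ is a positive multiple of $X^Tu$, and the slices are orthogonal. Hence $\langle X^Te_1,W^r\rangle=0$ and $\langle X^Te_3,W^r\rangle\ge\lambda\|W^r\|/\sqrt2$. For large $\kappa$, (9) yields
$$|\langle y,W^r\rangle|\ge\frac{\lambda\|W^r\|}{2\Lambda}\ge\frac{\lambda\gamma}{2\Lambda}.$$
Since $\|W^Ty\|\ge1/2$, the error term in Lemma 4(a) is absorbed for large $\kappa$. With $\kappa$ now fixed,
$$\|\zeta\|\ge\tfrac14\sqrt p\,\|W^Ty\|\ge c\sqrt p\,(1+h/L).$$
So we may take $\sigma_\zeta=cg\epsilon_2$ and $\sigma_H=Ch/L^2\le C\sigma_\zeta/L$. This proves (6) and completes Theorem 2. ∎

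5. **Ordinary k-means.** Let $\theta\equiv1$, use the objective $\sum_j\|\hat X_j-x_{z'_j}\|^2$, and assume $\min_{a\ne b}\|S_a-S_b\|\ge Lp^{-K/4}$. Then $\|\mu_a-\mu_b\|\ge cg$. We check (5) and (6) again.

   The true clustering costs at most $C\eta^2$, so $\sum_j\|\mu_{z_j}-\hat x_{\hat z_j}\|^2\le C\eta^2$. After relabeling, $\hat x_a$ and $\hat\mu_a$ are therefore within $Ch$ of $\mu_a$. A row with $j\in V_a$ is at least as close to $\hat x_b$ as to $\hat x_a$ exactly when
$$2\langle N_j,\hat x_b-\hat x_a\rangle\ge\|\hat\mu_a-\hat x_b\|^2-\|\hat\mu_a-\hat x_a\|^2. \tag{10}$$
This implies (7) with $y_{ab}=(\mu_a-\mu_b)/\|\mu_a-\mu_b\|$. That vector is again $X^T\xi$ with $\|\xi\|\le C/(\sqrt p\,g)$. So step 2 gives (5), and the identity is the best permutation.

   In the example, a misclassified node has $g\le C\|N_j\|$. Hence $\|\hat X_j-\hat\mu_a\|\le C\|N_j\|^2/g$ for every $a$. Since $\sum_{j\in V_a}N_j=0$ and $|\hat V_a|\ge cp$, the cluster means lie within $C\|N\|_F^2/(pg)\le Cg/L^2$ of the $\hat\mu_a$. Now (10) gives the implication in (6) with
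$$y=\sqrt2\,w(\hat\mu_1-\hat\mu_3)/\Lambda,\qquad \zeta=Ny,\qquad H=N/L^2.$$
This $y$ satisfies (9), so the rest of step 4 applies. ∎

## 4 Proofs of the lemmas

**Proof of Lemma 1.** The first condition in $\Omega$ implies

$$\|E_{(k)}Q\|_F\le C\sqrt p\quad\text{for every Kronecker product $Q$ of projectors of rank at most }2r. \tag{11}$$

Fix a mode and omit its index. With $Q_0=P^{\otimes(K-1)}$ we have $X=XQ_0$, so

$$AA^T=AQ_0A^T+E(I-Q_0)E^T .$$

The last term is within $C\eta^2$ of $nI$ in operator norm, and $\sigma_{r+1}(AQ_0)\le C\sqrt p$. Thus the $(r+1)$-th eigenvalue of $AA^T$ is at most $n+C\eta^2$. A unit vector $x$ with $\tilde Px=0$ therefore has $\|Q_0A^Tx\|\le C\eta$, and so $\|X^Tx\|\le C\eta$. As $X$ has rank at most $r$, this gives $\|(I-\tilde P)X\|_F\le C\eta$. Telescoping over the modes gives $\|X(I-\tilde Q)\|_F\le C\eta$.

Let $R$ project onto the row space of $\tilde X$. Since $\tilde X$ is a rank-$r$ truncated SVD of $A\tilde Q$,

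$$\tilde X=AR,\qquad R=\tilde QR,\qquad \|\tilde X-X\tilde Q\|\le2\|E\tilde Q\|\le C\sqrt p. \tag{12}$$

Hence $\|\tilde X-X\|_F\le C\eta$, and so $\|(I-\hat P)X\|_F\le C\eta$. This holds in every mode. Telescoping again gives $\|X(I-\hat Q)\|_F\le C\eta$ and

$$\|\hat X-X\|_F\le\sum_k\|(I-\hat P_k)X_{(k)}\|_F+C\sqrt p\le C\eta. \tag{13}$$

This proves (a). Part (b) follows from $P^\perp\tilde X=P^\perp E\tilde QR$.

For (c), write

$$N=P^\perp\tilde X+P^\perp\hat PE(\hat Q-\tilde Q)+P^\perp\hat PX(\hat Q-\tilde Q).$$

The first two terms have norm at most $C\sqrt p$. For the third, note that

$$X(\hat Q-\tilde Q)X^T=X(I-\tilde Q)X^T-X(I-\hat Q)X^T$$

has norm at most $C\eta^2$. ∎

**Proof of Lemma 2.** The columns of $T=(\Theta\boldsymbol M)^{\otimes(K-1)}$ have disjoint supports and $\ell_1$ norms at least $cn$. Thus $|Ty|\ge n^{-1/2}\|Ty\|_1\ge c\sqrt n\,\|y\|$. We have $\mu_a=TS_a$. With $t=|\mu_a|/|\mu_b|$, the Euclidean case of (2) gives

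$$|\mu_a|d_{ab}=|\mu_a-t\mu_b|\ge c\sqrt n\,\|S_a-tS_b\|\ge c\sqrt n\,\alpha\Delta_{\min}\ge cg .$$

In particular $|\mu_a|\ge cg$. Also $|\hat\mu_a-\mu_a|\le C\eta/w_a\le Ch$. Hence $|\hat\mu_a|\ge|\mu_a|/2$ and $|\nu_a-\mu_a^s|\le Ch/|\mu_a|\le Cd_{ab}/L$.

By Hölder's inequality, $\sum_j|\hat X_j-X_j|^q\le Cph^q$. By (2), the true labels with centers $\mu_a^s$ cost at most $Cph^q$ in (1). The same then holds for any $q$-solution, and the triangle inequality gives

$$\sum_j|\hat X_j|^q\,|\hat x_{\hat z_j}-\mu^s_{z_j}|^q\le Cph^q .$$

Minkowski's and Jensen's inequalities give

$$\Big(\sum_{j\in V_a}|\hat X_j|^q\Big)^{1/q}\ge p^{1/q}(c|\mu_a|-Ch)\ge cp^{1/q}|\mu_a| .$$

So some center lies within $Ch/|\mu_a|\le Cd_{ab}/L$ of $\mu_a^s$. For large $L$ these centers are distinct for distinct $a$, and we label them accordingly.

If $j\in V_a$ receives the label $b$, then $|\hat X_j^s-\hat x_a|\ge|\hat x_a-\hat x_b|/2$. Hence $|\hat X_j^s-\nu_a|\ge d_{ab}/4$. By (2), $\theta_j|\hat\mu_a|d_{ab}/4\le2\|N_j\|$, which gives $\theta_jg\le C\|N_j\|$.

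The wrongly labeled nodes thus have total weight at most $C\sqrt p\,\eta/g=Cp/L$. This is less than half the weight of any cluster, so the identity is the unique best permutation. The only property of $\hat X$ used was $\|\hat X-X\|_F\le C\eta$, which $\tilde X$ shares. ∎

**Proof of Lemma 3.** Apply an independent Haar-distributed $O$ with $OP=P$, which leaves the law of the noise unchanged, and condition on the original data. The $j$-th rows of $O\zeta$ and $OH$ are $\sqrt{1-P_{jj}}$ times $\zeta^T\omega$ and $H^T\omega$. Here $\omega$ is uniform on the unit sphere of the range of $P^\perp$, which has dimension $p-r\ge p/2+1$.

The even moments of a coordinate of $\omega$ are at most those of $N(0,2/p)$. The ratio $\|H^T\omega\|^2/\|H\|_F^2$ is a convex combination of squared coordinates. By Jensen's inequality, $\mathbb E\exp(\|H^T\omega\|^2/(8\sigma_H^2))\le\sqrt2$, which gives (a).

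For (b), let $\omega_1=\zeta^T\omega/\|\zeta\|$. Its density at $t\in[0,1/4]$ is at least $c\sqrt p\,e^{-pt^2}$. So $x\le\sqrt p\,\omega_1\le2x$ with probability at least $ce^{-4x^2}$. Given $\omega_1$, the component $\omega'$ orthogonal to $\zeta$ has $\mathbb E\|H^T\omega'\|^2\le2\sigma_H^2$. Thus $\|H^T\omega'\|\le2\sigma_H$ with conditional probability at least $1/2$. On these two events, $\zeta^T\omega\ge x\sigma_\zeta$ and $\|H^T\omega\|\le(2x+2)\sigma_H\le 4x\sigma_H$. ∎

**Proof of Lemma 4.** Constants in this proof do not depend on $\kappa$. The tensor (3) is symmetric, so all its unfoldings equal $BDW^T$.

1. **The first step misses $v$.** We use the second moment method, as in [10]. The slices are orthogonal, so $X=X_0+\sigma vy^T$, where the unit vectors $v$ and $y$ are orthogonal to the column and row spaces of $X_0$. Here $\sigma^2=2(K-1)\lambda^2\le\eta^2/2$.

   By rotation invariance, the law of $\|\tilde P_kv\|$ is unchanged if $v$ and $y$ are drawn independently and uniformly from the unit spheres of those two orthogonal complements. Their dimensions are $p'=p-r+1$ and $n'=n-r+1$. Let $\mathcal L_{v,y}$ be the likelihood ratio against the model with mean $X_0$, and let $(v',y')$ be an independent copy of $(v,y)$. Since $\|\tilde P_k\|_F=\sqrt r$, Cauchy–Schwarz gives
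$$\mathbb E\|\tilde P_kv\|^2=\mathbb E_0\big\langle\tilde P_k,\mathbb E_{v,y}[\mathcal L_{v,y}vv^T]\big\rangle\le\sqrt r\,\Big(\mathbb E\big[\langle v,v'\rangle^2e^{\sigma^2\langle v,v'\rangle\langle y,y'\rangle}\big]\Big)^{1/2}.$$
Compare even moments with Gaussian ones, first for $\langle y,y'\rangle$ and then for $\langle v,v'\rangle$. With $G\sim N(0,1)$, the last expectation is at most
$$\frac1{p'}\,\mathbb E\big[G^2e^{\sigma^4G^2/(2p'n')}\big]=\frac1{p'}\Big(1-\frac{\sigma^4}{p'n'}\Big)^{-3/2}\le\frac Cp ,$$
because $\sigma^4\le pn/4$.

   Let $\Omega_1$ be the part of $\Omega$ on which
$$\max_k\|\tilde P_kv\|\le p^{-1/4}\log p,\qquad \sigma_r(P^\perp EF)\ge\tfrac34\sqrt p .$$
The first condition has probability $1-o(1)$ by Markov's inequality. So does the second, by the law of large numbers, since $P^\perp EF$ is a standard Gaussian $(p-r)\times r$ matrix in suitable coordinates. The event $\Omega_1$ is invariant, and we work on it from now on.

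2. **What the second step sees.** Lemma 1(a) and the orthogonality of the slices give $\|(I-\tilde P_k)b_i\|\le C\eta/\Lambda\le C/L$ for $i\le r-2$. Thus $\tilde QF=F+O(1/L)$. Every term of $[uv^{K-2}]$ contains a factor $v$, so its projection by $\tilde Q$ is $o(1)$. Moreover,
$$\gamma\|\tilde Q\phi\|\le Ch\,(p^{-1/4}\log p)^{K-1}=o(1).$$
Hence $\tilde W=\tilde QW$ satisfies $\tilde W=F+O(1/\kappa)$, and $X\tilde Q=BD\tilde W^T$.

   By (12), both $(I-\hat P)BD\tilde W^T$ and $BD\tilde W^T(I-R)$ are $O(\sqrt p)$. Since $\sigma_r(\tilde W)\ge1/2$ and $\sigma_r(D)\ge\kappa\sqrt p$,
$$(I-\hat P_k)BD=O(\sqrt p)\ \text{ for every }k,\qquad RF=F+O(1/\kappa). \tag{14}$$
The projectors $P$ and $\hat P$ have equal rank, so also $\|P^\perp\hat P\|=\|(I-\hat P)P\|\le C/\kappa$.

3. **The error of the second step.** Put $\Xi=P^\perp\hat PBD$, which is $O(\sqrt p)$ by (14). Computing $P^\perp\tilde X$ from $\tilde X=AR$ and from $\tilde X=\hat PA\tilde Q$ gives
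$$P^\perp ER=\Xi\tilde W^T+O(\sqrt p/\kappa).$$
Multiply on the right by $F$. The columns of $RF-F$ lie in a tensor product of subspaces of dimension at most $2r$. So (11) and (14) give $E(RF-F)=O(\sqrt p/\kappa)$. Also $\tilde W^TF=I+O(1/\kappa)$. Therefore
$$\Xi=P^\perp EF+O(\sqrt p/\kappa),$$
and $\sigma_r(\Xi)\ge\sqrt p/2$ for large $\kappa$.

4. **The final projection.** By (14), $\|(I-\hat P_k)b_i\|\le C/\kappa$ for all $i$, and $\|(I-\hat P_k)v\|\le C\sqrt p/\lambda$. The second bound gives $\gamma\|(I-\hat Q)\phi\|\le C/\kappa$. Hence $\hat QW=W+O(1/\kappa)$, and
$$N=\Xi(\hat QW)^T+P^\perp\hat PE\hat Q=\Xi W^T+O(\sqrt p/\kappa).$$
This proves (a). It also proves (b), since $(I-\phi\phi^T)W=O(1)$. Finally, (13) and (14) give $\|\hat X-X\|_F\le C\sqrt p\,(1+\gamma)\le C\lambda/\kappa$. ∎

## 5 Worst-case rates

**Proof of Corollary 1.** The upper bounds follow from Theorem 1, because $\ell\le2$ and $e^{-p}\le\epsilon_*$.

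For the lower bounds, take equal clusters. In each cluster, give $\lfloor p/(2r)\rfloor$ *light* nodes the parameter $\epsilon$, equally many nodes the parameter $2-\epsilon$, and any remaining node the parameter 1. The mean square is at most 2. With $\epsilon=\epsilon_q$, Theorem 2 shows that each light node of $V_3$ is misclassified with probability at least $c$. Hence $\mathbb E\ell\ge c\epsilon_q$.

For the minimax bound we use Assouad's argument. Take $\epsilon=\epsilon_*$ and the diagonal core with entries $Lp^{-K/4}$. Pair the light nodes of $V_1$ with those of $V_2$, and swap the labels within each pair independently with probability $1/2$. All resulting parameters lie in $\mathcal P(L)$. One swap changes $\mathcal X$ in squared Frobenius norm by at most

$$2K\epsilon_*^2\,L^2p^{-K/2}(2p)^{K-1}=2^KK .$$

So any estimator of a given swap errs with probability at least $c$.

Given $\hat z$, let $\pi_0$ be the best permutation on the nodes that are not light. It depends only on $\hat z$. Every other permutation has loss at least $1/(4r)\ge\epsilon_*$ on those nodes. Thus $\ell$ is at least the loss of $\pi_0$ on the light nodes, whose average is at least $c\epsilon_*$. ∎

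**Proof of Corollary 2.** For $L\le cp^{1/4}\le h$ we have $\epsilon_q^{-2}\asymp L^m$ and $c\epsilon_q\sqrt p\ge1$, after decreasing the constant in the range of $L$. So (a) follows from Theorems 1 and 2. The first claim in (b) follows from Theorem 1 and a union bound.

For the second claim, use $\zeta$ and $H$ from (6). Given $\Omega_1$, the direction of $\zeta$ has the law of the direction of $P^\perp G$, with $G$ a standard Gaussian vector. On $V_3$, the entries of $P^\perp G$ are the $G_j$ minus their average. Hence $\max_{j\in V_3}\zeta_j\ge\sigma_\zeta\sqrt{\log p}$ with probability $1-o(1)$. By Lemma 3(a), $\max_j\|H_j\|\le4\sigma_H\sqrt{\log p}$ with probability $1-o(1)$. Then (6) produces a misclassified node whenever $\epsilon_q\sqrt{\log p}\ge C$, which holds if $L^m\le c\log p$.

These arguments use only (5) and (6), so they apply to ordinary k-means by step 5 of Section 3. ∎

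**Remark 1.** In the setting of Corollary 1, k-median on $\hat X$ misses the minimax rate by the factor $p^{(K-2)/4}$ at every signal level. In contrast, k-means attains it exactly when $L\gtrsim h$, that is, at signal levels $\alpha\Delta_{\min}\gtrsim p^{-1/2}$. At constant signal, the worst-case unnormalized loss $p\,\mathbb E\ell$ has order $p^{1-K/4}$ for k-median, which is the rate in [1], and order $p^{(3-K)/2}$ for k-means.

**Remark 2.** The lower bounds use Gaussian noise, $r\ge5$ and a core with entries of both signs. They leave open smaller $r$ and estimators with further power iterations. The upper bounds need equal noise variances, so they do not cover general Bernoulli noise. The difficulty that unequal variances cause for the first SVD step is discussed in [5].
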